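\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Sym}{\mathfrak{S}}
\newcommand{\Alt}{\mathfrak{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\LARGE\bf An Abel--Ruffini theorem for Nash equilibria in\\ discrete-time linear quadratic games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The linear quadratic (LQ) regulator is solved exactly by one small eigenvalue problem. We prove that feedback Nash equilibria of LQ games admit no comparable method. We consider discrete-time infinite-horizon games with $N\ge2$ agents, $n$ states, $m\le n$ inputs per agent and positive definite weights. For almost every such game, no linear feedback Nash equilibrium can be obtained from the data by finitely many arithmetic operations and radicals. If $m\ge3$, this remains true when one may also solve any finite number of polynomial equations of degree, or eigenvalue problems of size, less than $2^{Nm^2/60}$. For $m=n\ge3$ the exponent is optimal up to a constant factor, since one polynomial of degree at most $2^{2Nn^2}$ yields all equilibria. The same construction shows that, for $m=n\ge3$, the largest number of equilibria of a generic game is $2^{\Theta(Nn^2)}$. The proof locates a large symmetric group in the monodromy of the coupled Riccati equations.
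\end{abstract}

\section{INTRODUCTION}

Dynamic games model agents who steer a common system toward different objectives. Their basic example is the linear quadratic (LQ) game, whose linear feedback Nash equilibria are given by coupled algebraic Riccati equations \cite{basar,engwerda}. With one agent and $n$ states, the Riccati equation is solved exactly from the eigenvectors of a $2n\times2n$ matrix \cite{vaughan,laub}. Open-loop equilibria of $N$ agents are obtained similarly, under standard assumptions, from a matrix of size $(N+1)n$ \cite{engwerda}. It is natural to ask for a method of this kind for feedback equilibria, and for the smallest eigenvalue problems that such a method could use.

For differential games, two reductions are available. In the scalar case, \cite{engwerda15} finds all equilibria from an eigenvalue problem of size $2^N$. In any dimension, \cite{possieri} uses algebraic geometry to reduce the Riccati equations to one univariate polynomial. Neither result excludes a much smaller reduction.

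For discrete-time games, exact results concern mainly a scalar state. Salizzoni, Ouhamma and Kamgarpour \cite{source}, whose work is our starting point, reduce the two-agent game to a quintic and deduce that it has at most three equilibria. They report that their Gr\"obner basis computation did not appear to terminate for three agents. A graphical analysis is developed in \cite{nortmann23,nortmann25}, where $N$ agents are shown to have up to $2^N-1$ equilibria, and \cite{cavalagli} computes these numerically in the discounted case. With a vector state, special games have a continuum of equilibria \cite{huang}.

In this paper, we determine how far such reductions can go. Counting solutions does not answer this question. The ordinary Riccati equation generically has $2^n$ complex symmetric solutions, and yet a polynomial of degree $2n$ gives all of them. The relevant invariant is the Galois group. It was used for a similar purpose in graph drawing \cite{bannister}, and Orzech and Rinard \cite{orzech25,orzech26} use it to construct finite games whose mixed equilibria cannot be written in radicals. We know of no earlier lower bound of this type for LQ games.

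\textbf{Contribution:} We study games with $N\ge2$ agents, $n$ states and $m\le n$ inputs per agent, in which each agent has positive definite weights on the state and on her own input.
\begin{itemize}
\item For almost every game, we prove that no equilibrium can be expressed
\begin{itemize}
\item by radicals, whatever the dimensions;
\item by radicals and roots of polynomials of degree less than $2^{Nm^2/60}$, if $m\ge3$;
\item by radicals and roots of polynomials of degree less than $2^{n^2/30}$, if $N\ge n\ge3$, even with scalar inputs.
\end{itemize}
\item For $m\ge3$, we construct an open set of games with at least $2^{Nm^2/60}$ equilibria.
\item For $m=n\ge3$, we conclude that the degree needed to express one equilibrium and the largest number of equilibria of a generic game are both $2^{\Theta(Nn^2)}$.
\end{itemize}

\section{PROBLEM STATEMENT}

\textbf{Notations.} We write $[N]=\{1,\dots,N\}$, and $\one$ for a vector of ones. The symmetric and alternating groups on $M$ letters are $\Sym_M$ and $\Alt_M$. A \emph{section} of a group is a quotient of one of its subgroups. A solution of a square system of equations is \emph{regular} if the Jacobian with respect to the unknowns is invertible there.

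\textbf{Setting.} The state $x_t\in\R^n$ and the inputs $u_{i,t}\in\R^m$ obey
\[
x_{t+1}=Ax_t+\sum_{i=1}^N B_iu_{i,t}.
\]
Agent $i$ chooses a policy $u_{i,t}=-K_ix_t$ and pays
\[
J_i(x_0,K)=\sum_{t=0}^\infty\big(x_t^\top Q_ix_t+u_{i,t}^\top R_iu_{i,t}\big),
\]
where $Q_i\succ0$ and $R_i\succ0$.

\begin{definition}
A tuple $K=(K_1,\dots,K_N)$ is a Nash equilibrium if, for every $x_0$, all costs are finite and no agent $i$ can lower $J_i$ by changing $K_i$ alone.
\end{definition}

Let $y$ list the entries of $A$ and the $B_i$, and the upper triangular entries of the $Q_i$ and $R_i$. A game is \emph{generic} if these numbers are algebraically independent over $\Q$. The other games form a set of Lebesgue measure zero.

The following notion of an exact method is close to the models of \cite{bannister}.

\begin{definition}\label{def:solvable}
An equilibrium is \emph{solvable in degree $d$} if its entries lie in the last field of a tower
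\[
\Q(y)=\mathbb{K}_0\subset\mathbb{K}_1\subset\dots\subset\mathbb{K}_s\subset\C,
\]
where each step adjoins either a radical of any order or a root of a polynomial of degree at most $d$ over the preceding field.
\end{definition}

There is no bound on the number of steps. The definition covers every terminating algorithm with rational constants that uses arithmetic, comparisons, radicals, linear systems of any size, and eigendecompositions of size at most $d$. Each step may use the output of earlier ones. In particular, such an algorithm may solve any finite sequence of LQ regulator problems with at most $d/2$ states.

\section{COMPUTING THE NASH EQUILIBRIA}

We first describe the equilibria by polynomial equations. We then attach a group to these equations and show how it restricts exact methods.

\subsection{A polynomial system for the equilibria}

Put $S_i=B_iR_i^{-1}B_i^\top$ and $\Omega=I+\sum_jS_jP_j$. Consider the following system in a matrix $F$ and symmetric matrices $P_i$:
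\begin{equation}\label{P}
\begin{cases}
\Omega F=A,\\
P_i-F^\top(P_i+P_iS_iP_i)F=Q_i,\quad i\in[N].
\end{cases}\tag{P}
\end{equation}
It is a rewriting of the usual coupled Riccati equations \cite{basar}.

\begin{lemma}\label{lem:system}
The formula $K_i=R_i^{-1}B_i^\top P_iF$ defines a bijection from the real solutions of \eqref{P} with all $P_i\succ0$ to the Nash equilibria. The entries of $F$ and $P_i$ lie in the field $\Q(y,K)$.
\end{lemma}
\begin{proof}
Given $K$, let $F=A-\sum_jB_jK_j$. Since $Q_i\succ0$, the costs are finite exactly when $F$ is Schur stable. In that case $J_i=x_0^\top P_ix_0$, where $P_i\succ0$ is the unique solution of the linear equation
\begin{equation}\label{lyap}
P_i=Q_i+K_i^\top R_iK_i+F^\top P_iF.
\end{equation}
Agent $i$ solves a regulator problem with state matrix $F+B_iK_i$. Her stabilizing gain is optimal if and only if
\[
(R_i+B_i^\top P_iB_i)K_i=B_i^\top P_i(F+B_iK_i),
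\]
that is, $R_iK_i=B_i^\top P_iF$. Substitution gives \eqref{P}. Conversely, a real solution of \eqref{P} with $P_i\succ0$ satisfies \eqref{lyap}, so $F$ is stable and every gain is optimal.
\end{proof}

Where $\Omega$ is invertible, we may substitute $F=\Omega^{-1}A$ in the second line of \eqref{P}. We denote the resulting equations by $\Gamma_i(P)=Q_i$. This elimination preserves regularity.

\subsection{One polynomial and its Galois group}

We now allow complex data with $\det R_i\ne0$, and complex solutions. System \eqref{P} expresses $y$ as a rational function of $(B,R,F,P)$. This is a map between irreducible varieties of equal dimension, and its Jacobian is invertible at $F=0$, $P=0$. Hence the field of rational functions $\Q(B,R,F,P)$ is a finite extension of $\Q(y)$. Let $D$ be its degree, and let $g$ be the minimal polynomial of a primitive element.

For a generic game, the solutions of \eqref{P} correspond to the embeddings of this field in $\C$ over $\Q(y)$, and thus to the $D$ roots of the irreducible polynomial $g$. Each solution generates the same field over $\Q(y)$ as its root. Since \eqref{P} consists of $n^2$ quadratic and $Nn(n+1)/2$ quartic equations, B\'ezout's theorem gives
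\begin{equation}\label{bezout}
D\le2^{\,n^2+Nn(n+1)}.
\end{equation}

Outside a hypersurface in the space of data, the solutions form a connected covering with $D$ sheets. Let $\cG=\cG(n,m,N)$ be its monodromy group, which is transitive. By \cite{harris}, $\cG$ is the Galois group of $g$ over the field of rational functions $\C(y)$. It is therefore a normal subgroup of the Galois group of $g$ over $\Q(y)$.

\begin{lemma}\label{lem:galois}
Suppose that $\Alt_M$ is a section of $\cG$, with $M\ge5$. Then no equilibrium of a generic game is solvable in a degree $d<M$.
\end{lemma}
\begin{proof}
Take a tower as in Definition \ref{def:solvable}, and let $\mathbb{E}_j$ be the normal closure of $\mathbb{K}_j$ over $\mathbb{K}_0$. By Lemma \ref{lem:system}, $\mathbb{K}_s$ contains a root of $g$, so $\mathbb{E}_s$ contains all of them. Thus $\Alt_M$ is a section of $\operatorname{Gal}(\mathbb{E}_s/\mathbb{K}_0)$. Being simple, it is a section of some $\operatorname{Gal}(\mathbb{E}_j/\mathbb{E}_{j-1})$.

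The field $\mathbb{E}_j$ is the splitting field over $\mathbb{E}_{j-1}$ of the conjugates of the $j$th equation. Its group therefore embeds in a product of solvable groups or of copies of $\Sym_d$. So $\Alt_M$ is a section of $\Sym_d$. This gives $M!/2\le d!$, and hence $M\le d$.
\end{proof}

We will find sections of $\cG$ in limits of special games. Consider a holomorphic square system depending on parameters. We say that it \emph{realizes} a permutation group $\mathcal{H}$ if there are a finite set of regular solutions at one parameter value, and finitely many loops based at that value, such that the solutions continue regularly along each loop, return to the same set, and undergo permutations generating $\mathcal{H}$.

Only a compact set of regular solutions is involved. By the implicit function theorem, if systems converge locally uniformly to one that realizes $\mathcal{H}$, then they eventually realize $\mathcal{H}$. Real regular solutions of real systems survive in the same way. We call both facts \emph{persistence}.

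\begin{lemma}\label{lem:pad}
Let $n'\le n$, $m'\le m$ and $N'\le N$.
\begin{enumerate}
\item If \eqref{P} in dimensions $(n',m',N')$ realizes $\mathcal{H}$, then $\mathcal{H}$ is a section of $\cG(n,m,N)$.
\item If a game of dimensions $(n',m',N')$ has $M$ equilibria that are regular solutions of \eqref{P}, then all games in a nonempty open set in dimensions $(n,m,N)$ have at least $M$ equilibria.
\end{enumerate}
\end{lemma}
\begin{proof}
A game or a loop can be moved slightly off any complex hypersurface. We may therefore assume that $\Omega$ and the operator $Z\mapsto Z-F^\top ZF$ are invertible at all solutions involved. The following operations then keep these solutions regular.

To add an input, append a zero column to $B_i$ and a diagonal entry $1$ to $R_i$. To add an agent, give her $B_i=0$, $Q_i=I$ and $R_i=I$. Her matrix solves $P_i-F^\top P_iF=I$ and affects no other equation. To add a state, append a zero row to each $B_i$, and replace $A,Q_i,P_i$ by $\diag(A,0)$, $\diag(Q_i,1)$, $\diag(P_i,1)$. The last column of $F$ vanishes identically, so the last column of $\Gamma_i(P)$ equals that of $P_i$. The new Jacobian is block triangular and invertible.

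These operations also preserve equilibria, so persistence gives Statement 2. For Statement 1, move the resulting loops into the set over which the solutions form a covering. They generate a subgroup of $\cG$ that preserves the chosen sheets and acts on them as $\mathcal{H}$.
\end{proof}

\section{CHARACTERIZING THE SOLVABILITY OF NASH EQUILIBRIA}

\subsection{Main result}

Let $M=M(n,m,N)$ be the largest value of $2^{\nu k(k+1)/2}$ over the positive integers $k,\nu$ that satisfy one of these conditions:
\begin{itemize}
\item[(a)] $3k\le m$, $\nu$ is even and $\nu\le N-1$;
\item[(b)] $3k\le m$ and $\nu=1$;
\item[(c)] $3k\le\min\{n,N\}$ and $\nu=1$.
\end{itemize}
If there is no such pair, put $M=1$.

\begin{theorem}\label{thm:main}
For all $N\ge2$ and $n\ge m\ge1$:
\begin{enumerate}
\item A generic game has at most $D\le2^{n^2+Nn(n+1)}$ Nash equilibria, and each is solvable in degree $D$.
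\item No Nash equilibrium of a generic game is solvable in a degree $d<\max\{5,M\}$. In particular, none can be expressed by radicals.
\item There is a nonempty open set of games with at least $M$ Nash equilibria.
\item If $m\ge3$, then $M\ge2^{Nm^2/60}$. If $N\ge n\ge3$, then $M\ge2^{n^2/30}$. If $m=n\ge3$, then
\[
2^{Nn^2/60}\le M\le D\le2^{2Nn^2}.
\]
\end{enumerate}
\end{theorem}

Statement 1 is standard. For differential games, a similar elimination appears in \cite{possieri} and a similar upper bound in \cite{kricheli}. The substance of the theorem lies in Statements 2 and 3.

Statement 2 applies to each equilibrium of each generic game, including games whose equilibrium is unique. Weak coupling, a stable $A$, or any other open condition on the data does not remove the obstruction. For scalar two-agent games, it shows that the quintic of \cite{source} cannot be replaced by equations of lower degree. For $m=n\ge3$, it shows that expressing one equilibrium requires the same degree as expressing all of them, up to a constant factor in the exponent.

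Statement 3 should be compared with the $(2^N-1)^n$ equilibria obtained by combining $n$ independent scalar games from \cite{nortmann25}. The true exponent is quadratic in $n$, for every $N\ge2$.

\begin{remark}
The theorem concerns exact computation in finitely many steps, and does not restrict iterative approximation. We do not determine $D$ or $\cG$ exactly. Our exponents match in order when $m\ge3$ is proportional to $n$, and we do not claim that they are sharp otherwise.
\end{remark}

\subsection{Proof of Theorem \ref{thm:main}}

We first study a model system of quadratic matrix equations. We then show that it is a limit of \eqref{P}, and finally treat the scalar game.

\paragraph{A model system}
Fix $k\ge1$. Let either $\nu=1$ and $\vartheta=0$, or $\nu\ge2$ be even and $\vartheta=1$. The unknowns are $k\times k$ matrices $X_{i,a}$, with $i\in[\nu]$ and $a\in\Z_3$. Put $X_{0,a}=-\sum_{i\ge1}X_{i,a}$. For $0\le i\le\nu$, define
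\begin{align*}
f_{i,a}={}&\big(X_{i,a+1}X_{i,a+2}+G_{i,a}X_{i,a+2}\\
&\quad+X_{i,a+1}H_{i,a}\big)^\top+\alpha X_{i,a},
\end{align*}
where $\alpha$ is a fixed diagonal matrix. The model system is
\begin{equation}\label{T}
f_{i,a}-\vartheta f_{0,a}=C_{i,a},\qquad i\in[\nu],\ a\in\Z_3.\tag{T}
\end{equation}
Its parameters are the $k\times k$ matrices $G_{i,a}$, $H_{i,a}$ and $C_{i,a}$.

\begin{lemma}\label{lem:model}
Let $M_0=2^{\nu k(k+1)/2}$. There is a real invertible diagonal matrix $\alpha$ such that:
\begin{enumerate}
\item For some real parameters, \eqref{T} has at least $M_0$ real regular solutions.
\item System \eqref{T} realizes $\Sym_{M'}$ for some $M'\ge M_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
\underline{Splitting into cells:} We use the quadratic weights with which Strassen \cite{strassen} degenerates matrix multiplication to independent scalar products. Index rows and columns by $0,\dots,k-1$. Put $\bar u=u-(k-1)/3$ and
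\[
e(u,v)=\bar u^2+2\bar u\bar v+2k(u-v).
\]
Then
\[
e(u,v)+e(v,w)+e(w,u)=(u+v+w-k+1)^2.
\]
For $t>0$, write the $(u,v)$ entry of $X_{i,a}$ as $t^{e(u,v)}\tilde X_{i,a}^{uv}$, and scale $G_{i,a}$ and $H_{i,a}$ in the same way. Choose $\alpha_{uu}=t^{-2e(u,k-1/2-u)}$. Omitting the index $i$, we obtain
\begin{align*}
t^{e(u,v)}(f_a)_{uv}={}&t^{\rho(u,v)}\tilde X_a^{uv}+\sum_wt^{(u+v+w-k+1)^2}\\
&\times\big(\tilde X_{a+1}^{vw}\tilde X_{a+2}^{wu}+\tilde G_a^{vw}\tilde X_{a+2}^{wu}+\tilde X_{a+1}^{vw}\tilde H_a^{wu}\big),
\end{align*}
where $\rho(u,v)=4(k-\bar u)(k-\tfrac12-u-v)$. This exponent is positive if $u+v<k$ and negative otherwise.

Multiply the $(u,v)$ entry of \eqref{T} by $t^{e(u,v)}$ in the first case and by $t^{e(u,v)-\rho(u,v)}$ in the second. Write the result as $\Psi_t(\tilde X;\tilde G,\tilde H)=\tilde C$. As $t\to0$, the coefficients of $\Psi_t$ converge to those of a polynomial map $\Psi_0$.

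For $u+v\ge k$, the components of $\Psi_0$ are $\tilde X_{i,a}^{uv}+\vartheta\sum_{j\ge1}\tilde X_{j,a}^{uv}$. They form an invertible linear map of these variables. The remaining variables and components split into $k(k+1)/2$ independent \emph{cells}, one for each triple with $u+v+w=k-1$. The variables of a cell are
\[
z_i=(\tilde X_{i,1}^{uv},\tilde X_{i,2}^{vw},\tilde X_{i,3}^{wu})\in\C^3,\qquad i\in[\nu].
\]
Suppose that, for each $i$, all entries of the $\tilde G_{i,a}$ equal $\gamma_i$ and all entries of the $\tilde H_{i,a}$ equal $\eta_i$. The cell map then has components $\phi_i(z_i)-\vartheta\phi_0(z_0)$, where $z_0=-\sum_{i\ge1}z_i$ and, for $\zeta\in\C^3$,
\[
\phi_i(\zeta)_a=\zeta_{a+1}\zeta_{a+2}+\gamma_i\zeta_{a+2}+\eta_i\zeta_{a+1}.
\]

\underline{Proof of statement 1):} Take $\gamma_0=\eta_0=1$ and $\gamma_i=\eta_i=0$ for $i\ge1$, and set all right-hand sides to $1$. If $\vartheta=0$, each cell has the regular solutions $\pm\one$. If $\vartheta=1$, its equations are
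\[
z_{i,a+1}z_{i,a+2}=(1+z_{0,a+1})(1+z_{0,a+2}).
\]
For $\sigma\in\{\pm1\}^\nu$, put $\beta=1/(1+\sum_j\sigma_j)$, which is defined because $\nu$ is even. The points $z_i=\sigma_i\beta\one$ are $2^\nu$ distinct solutions. The Jacobian at such a point is
\[
\beta\,(\diag\sigma+\one\one^\top)\otimes(\one\one^\top-I_3).
\]
It is invertible, since $\det(\diag\sigma+\one\one^\top)=\pm1/\beta$. Choosing one solution in every cell gives $M_0$ real regular solutions, and they persist for small $t$.

\underline{Proof of statement 2):} We construct a connected branched covering and show that its monodromy is generated by transpositions.

\textbf{A connected covering.} Take $\gamma_i=1$ and $\eta_i=-1$ for all $i\ge0$. We claim that the origin is an isolated zero of the cell map. Write $z_i=s_i\one+z_i^\perp$, where the entries of $z_i^\perp$ sum to zero. The linear part of the map depends only on $z^\perp$ and is injective in $z^\perp$. Hence a zero near the origin has $z^\perp=O(|s|^2)$. Summing the equations over $a$ removes the linear part and gives
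\[
s_i^2-\vartheta\Big(\sum_js_j\Big)^2=O(|s|^3),\qquad i\in[\nu].
\]
The quadratic forms on the left have no common nonzero complex root. For $\vartheta=1$, such a root would require $\nu$ signs to sum to $1$, which is impossible. Therefore $s=0$, as claimed.

By B\'ezout's theorem, these forms take a general small value at $2^\nu$ distinct small points $s$. The corresponding points $z_i=s_i\one$ have a common image under the cell map. Its local degree is thus at least $2^\nu$. Consequently, the origin is an isolated zero of $\Psi_0$ of local degree at least $M_0$.

Choose a closed ball $\mathcal{B}$ about the origin and $\delta>0$ with $|\Psi_0|>2\delta$ on its boundary. Choose a smaller open ball $\mathcal{B}'$ about the origin on which $|\Psi_0|<\delta/2$. Some value has at least $M_0$ regular preimages in $\mathcal{B}'$. Now fix $t$ small, which fixes $\alpha$, and a small ball $\mathcal{O}$ about the chosen $(\tilde G,\tilde H)$. On $\mathcal{B}\times\mathcal{O}$, the map
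\[
\Pi(\tilde X,\tilde G,\tilde H)=(\tilde G,\tilde H,\Psi_t)
\]
is proper over the convex set $\mathcal{W}=\mathcal{O}\times\{|\tilde C|<\delta\}$, and $\Pi^{-1}(\mathcal{W})$ avoids the boundary of $\mathcal{B}$. Its fibers are compact analytic sets, hence finite. Let $\mathcal{U}$ be the component of $\Pi^{-1}(\mathcal{W})$ that contains $\mathcal{B}'\times\mathcal{O}$. By persistence, $\Pi:\mathcal{U}\to\mathcal{W}$ is a connected branched covering of degree $M'\ge M_0$.

\textbf{The critical points.} The scaling is an invertible linear change of coordinates, so we return to $(X,G,H)$. Let $q$ be the dimension of this space, and put $\ell=3\nu k^2$. Let $J$ be the $\ell\times\ell$ Jacobian of \eqref{T} with respect to $X$. Represent a covector by matrices $\xi_{i,a}$, with $\langle\xi,C\rangle=\sum\tr(\xi_{i,a}^\top C_{i,a})$. Differentiation shows that $\xi$ annihilates the range of $J$ if and only if
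\begin{equation}\label{coker}
E_{i,a}(\xi_i)+\vartheta E_{0,a}\Big(\sum_j\xi_j\Big)=0,\quad i\in[\nu],\ a\in\Z_3,
\end{equation}
where, for a triple of matrices $\zeta$,
\begin{align*}
E_{i,a}(\zeta)={}&(X_{i,a+1}+H_{i,a+2})\zeta_{a+2}\\
&+\zeta_{a+1}(X_{i,a+2}+G_{i,a+1})+\zeta_a^\top\alpha.
\end{align*}

Fix the coranks $r_{i,a}$ of the matrices $\xi_{i,a}$, with $\xi\ne0$. We bound the dimension of the set of $(X,G,H,\xi)$ satisfying \eqref{coker}. The tuples $(\xi,X,G_0,H_0)$ with these coranks form an irreducible variety, which we call the base. It has dimension $q-\ell-\sum r_{i,a}^2$.

For $i\ge1$, the pair $(H_{i,a+2},G_{i,a+1})$ occurs only in equation $(i,a)$, through the linear map $(H,G)\mapsto H\xi_{i,a+2}+\xi_{i,a+1}G$. Its range consists of the matrices $Z$ such that
\[
v^\top Zw=0\quad\text{for all }v\in\ker\xi_{i,a+1}^\top,\ w\in\ker\xi_{i,a+2}.
\]
The fiber over a base point is therefore empty, or affine of dimension $\ell+\sum r_{i,a+1}r_{i,a+2}$. The total dimension is at most
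\begin{equation}\label{dim}
q-\tfrac12\sum_{i,a}(r_{i,a}-r_{i,a+1})^2.
\end{equation}

Suppose that the dimension equals $q$. Then $r_{i,a}=r_i$ is independent of $a$, and the fibers are nonempty over a dense part of the base. Nonemptiness is a closed condition because the ranks are fixed, so every fiber is nonempty. Assume that some $r_i>0$. At $X=0$ and $G_0=H_0=0$, equation $(i,1)$ requires
\[
v^\top\Big(\xi_{i,1}+\vartheta\sum_j\xi_{j,1}\Big)^{\!\top}\alpha w=0,
\]
for nonzero vectors $v,w$ that depend only on $\xi_{i,2}$ and $\xi_{i,3}$. The $\xi_{j,1}$ range independently over all matrices of rank $k-r_j$. One of these ranks is positive, and matrices of a fixed positive rank span $\C^{k\times k}$. Since $\alpha$ is invertible, the identity cannot hold throughout the base. Thus the dimension equals $q$ only when every $\xi_{i,a}$ is invertible.

Equations \eqref{coker} are linear in $\xi$, so projection to $(X,G,H)$ lowers dimension by at least one. Over points where $J$ has corank two or more, it lowers dimension by at least two. Hence, outside an algebraic set of dimension at most $q-2$, every critical point has corank one and a covector $\xi$ whose blocks are all invertible. Call these critical points \emph{good}.

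At a good point, $\det J$ has nonzero differential. Indeed, if $V$ spans $\ker J$, this differential is a nonzero multiple of $\langle\xi,(dJ)V\rangle$. In the directions $H_{i,a}$ with $i\ge1$, the latter equals $\sum\tr(dH_{i,a+2}\,\xi_{i,a+2}V_{i,a})$, which is not the zero form.

\textbf{Transpositions.} Consider a general point of any component of the branch hypersurface of $\Pi:\mathcal{U}\to\mathcal{W}$. It is a smooth point, and all critical points above it are good. Over a smooth point of its branch locus, a branched covering of manifolds has the local form $(s,z)\mapsto(s^b,z)$. Since $\det J$ vanishes to first order, $b=2$ at each critical point.

At each of them, the range of $d\Pi$ is the tangent hyperplane of the branch locus. This range has the equation
\begin{align*}
\langle\xi,dC\rangle={}&\sum_{i\ge1,\,a}\tr\big(\xi_{i,a}(dG_{i,a}X_{i,a+2}+X_{i,a+1}dH_{i,a})\big)\\
&+\text{terms in }dG_0,\ dH_0.
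\end{align*}
The hyperplane thus determines $\xi$ and all the products $X_{i,a+2}\xi_{i,a}$, up to one common factor. The blocks of $\xi$ are invertible, so it determines $X$. There is therefore just one critical point above the branch point, and a small loop around the branch locus acts as a transposition.

Since $\mathcal{W}$ is simply connected, these loops and their conjugates generate the monodromy. Since $\mathcal{U}$ is connected, the monodromy is transitive. A transitive group generated by transpositions is the full symmetric group.
\end{proof}

\paragraph{The model system as a limit of games}
We now produce \eqref{T} near highly singular solutions of \eqref{P}, by a Lyapunov--Schmidt reduction.

\begin{lemma}\label{lem:embed}
Consider one of the following cases:
\begin{itemize}
\item[(a)] $\nu$ is even and $(n,m,N)=(3k,3k,\nu+1)$;
\item[(b)] $\nu=1$ and $(n,m,N)=(3k,3k,2)$;
\item[(c)] $\nu=1$ and $(n,m,N)=(3k,1,3k)$.
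\end{itemize}
Then \eqref{P} realizes $\Sym_{M'}$ for some $M'\ge M_0$, and some game has at least $M_0$ regular equilibria.
\end{lemma}

\begin{proof}
\underline{The reduction:} Take $\alpha$ from Lemma \ref{lem:model}. In each case we choose $A,B,R$ and a tuple $P^\eps$ that depend holomorphically on $\eps,G,H$. They are real for real arguments and independent of $G,H$ at $\eps=0$. Let $\mathcal{F}(\Delta)$ be $\Gamma(P^\eps+\Delta)-\Gamma(P^\eps)$, possibly multiplied by an invertible linear factor, and expand
\[
\mathcal{F}(\Delta)=L\Delta+\eps L'\Delta+\mathcal{N}(\Delta)+O(|(\eps,\Delta)|^3),
\]
with $\mathcal{N}$ quadratic. We will identify $\ker L$ with the space of unknowns $X$. We will also give a real linear surjection $\pi$, whose kernel is the range of $L$, such that
\begin{equation}\label{goal}
\pi\big(L'X+\mathcal{N}(X)\big)=(f_{i,a}-\vartheta f_{0,a})_{i,a}.
\end{equation}

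To see that this suffices, let $\iota$ be a real right inverse of $\pi$. Choose $Q$ so that $\Gamma(P^\eps+\Delta)=Q$ reads $\mathcal{F}(\Delta)=\eps^2\iota C$. Substitute $\Delta=\eps X+\eps^2Y$, with $Y$ in a fixed real complement of $\ker L$, and divide by $\eps^2$. As $\eps\to0$, the equations converge locally uniformly to
\[
LY+L'X+\mathcal{N}(X)=\iota C.
\]
Applying $\pi$ gives \eqref{T}, and the other equations determine $Y$ through an invertible linear map. Both conclusions of Lemma \ref{lem:model} therefore pass to \eqref{P} by persistence. If $P_i^0\succ0$ and $\Gamma_i(P^0)\succ0$, the real solutions are equilibria of a game for small $\eps>0$, by Lemma \ref{lem:system}.

Throughout, the state is divided into three blocks of size $k$, indexed by $a\in\Z_3$.

\underline{Case (a):} Label the agents $0,\dots,\nu$, and put $\lambda=(3,4,5)$ and $p=(3,8,11)$. The numbers
\[
\mu_{ab}=\lambda_a\lambda_b-1-p_a-p_b
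\]
vanish for $a\ne b$, and equal $2,-1,2$ for $a=b$. With $c_a=1/(\lambda_{a+2}-\lambda_{a+1})$, set
\begin{align*}
\Lambda&=\diag(\lambda_aI+\eps c_a\alpha),\qquad S_i=I+\eps S_i',\\
P_i^\eps&=\diag(p_aI+\eps\lambda_{a+2}c_a\alpha)+\eps P_i'.
\end{align*}
Here $S_i'$ and $P_i'$ are symmetric with zero diagonal blocks. Take $B_i=I$, $R_i=S_i^{-1}$ and $A=\Omega(P^\eps)\Lambda^{-1}$, so that $F=\Lambda^{-1}$ at $P^\eps$. The diagonal entries of the diagonal matrix $\Gamma_i(P^0)$ are $p_a(\lambda_a^2-1-p_a)/\lambda_a^2>0$.

Multiply each equation by $\Lambda$ on both sides. Its derivative at $P^\eps$ becomes
\begin{equation}\label{deriv}
\begin{split}
\Lambda\Delta_i\Lambda-\Delta_i-\Delta_iS_iP_i^\eps-P_i^\eps S_i\Delta_i\\
+\,W_i\Sigma+\Sigma^\top W_i^\top,
\end{split}
\end{equation}
where $\Sigma=\sum_jS_j\Delta_j$ and $W_i=(P_i^\eps+P_i^\eps S_iP_i^\eps)\Omega^{-1}$. Thus $L$ acts on each entry of block $(a,b)$ by the $N\times N$ matrix
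\[
\mu_{ab}I+(w_a+w_b)\one\one^\top,\qquad w_a=\frac{p_a(1+p_a)}{1+Np_a}.
\]
For $a=b$ it is invertible, since $\mu_{aa}\ne0$ and $\mu_{aa}+2Nw_a>\mu_{aa}+2p_a>0$. For $a\ne b$ it is a positive multiple of $\one\one^\top$. Hence $\ker L$ consists of the tuples with zero diagonal blocks and $\sum_j\Delta_j=0$. Define
\[
X_{i,a}=(\Delta_i)_{a,a+1},\qquad\pi(Z)_{i,a}=(Z_0-Z_i)_{a,a+1}.
\]

At $\eps=0$, the matrix $F$ is constant along $\ker L$, so $\mathcal{N}_i=-\Delta_i^2$ there. Since $(\Delta_i^2)_{a,a+1}=(X_{i,a+1}X_{i,a+2})^\top$, this gives the quadratic terms of \eqref{goal}.

On $\ker L$ we have $\Sigma=O(\eps)$. To first order, the last two terms of \eqref{deriv} are then independent of $i$, and $\pi$ removes them. In the other terms, the diagonal perturbations contribute to block $(a,a+1)$ the matrix
\[
c_a(\lambda_{a+1}-\lambda_{a+2})\alpha X_{i,a}+c_{a+1}(\lambda_a-\lambda_{a+3})X_{i,a}\alpha,
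\]
which equals $-\alpha X_{i,a}$. The off-diagonal perturbations contribute $-\Delta_iT_i-T_i^\top\Delta_i$, with $T_i=P_i'+S_i'P_i^0$. This proves \eqref{goal} with
\[
G_{i,a}=\big((T_i)_{a+2,a+1}\big)^\top,\qquad H_{i,a}=(T_i)_{a+2,a}.
\]
These six blocks can be prescribed freely. Indeed, $(T_i)_{ab}=(P_i')_{ab}+p_b(S_i')_{ab}$ and $((T_i)_{ba})^\top=(P_i')_{ab}+p_a(S_i')_{ab}$, and $p_a\ne p_b$ for $a\ne b$.

\underline{A small time step:} In the other two cases, take $A=I+h\hat A$, $R_i=I/h$ and $Q_i=h\hat Q_i$. As $h\to0$, $\Gamma_i/h$ converges locally uniformly to
\[
\hat\Gamma_i(P)=-\hat F^\top P_i-P_i\hat F-P_iB_iB_i^\top P_i,
\]
where $\hat F=\hat A-\sum_jB_jB_j^\top P_j$. By persistence, it is enough to perform the reduction for $\hat\Gamma$ and then take $h>0$ small. Below, $T$ is an arbitrary matrix with zero diagonal blocks, and we omit the index $i=1$ in \eqref{T}.

\underline{Case (b):} Put $p=(21,39,51)$, $p'=(35,25,15)$ and $r=(1,\frac32,\frac65)$. Then
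\[
p_a+p_{a+1}=60r_a,\qquad p_a'+p_{a+1}'=60/r_a.
\]
Define $c_a,c_a'$ by $c_a+r_a^2c_a'=-\frac45$ and $c_a+r_{a-1}^2c_a'=0$. Take $B_1=B_2=I$ and
\begin{gather*}
P_1^\eps=\diag(p_aI+\eps c_a\alpha),\quad P_2^\eps=\diag(p_a'I+\eps c_a'\alpha),\\
\hat A=P_1^\eps+P_2^\eps-30I+\eps T.
\end{gather*}
Then $\hat F=-30I+\eps T$ and $\hat\Gamma_i(P^0)=P_i^0(60I-P_i^0)\succ0$. If $j$ is the other agent, the derivative of $\hat\Gamma_i$ and its quadratic part are
\[
-\hat F^\top\Delta_i-\Delta_i\hat F+P_i^\eps\Delta_j+\Delta_jP_i^\eps,\quad\ \Delta_i^2+\Delta_1\Delta_2+\Delta_2\Delta_1.
\]
On block $(a,b)$, $L$ acts by
\[
\begin{pmatrix}60&p_a+p_b\\p_a'+p_b'&60\end{pmatrix}.
\]
This matrix has rank one for $a\ne b$. It is invertible for $a=b$, since $p_ap_a'\ne900$. Parametrize the kernel and define $\pi$ by
\begin{gather*}
(\Delta_1,\Delta_2)_{a,a+1}=(r_aX_a,-X_a),\\
\pi(Z)_a=\tfrac54(Z_1-r_aZ_2)_{a,a+1}.
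\end{gather*}
The coefficient of $(X_{a+1}X_{a+2})^\top$ in $\pi\mathcal{N}$ is
\[
\tfrac54(r_1r_2+r_2r_3+r_3r_1-r_1-r_2-r_3)=1.
\]
The perturbations of $P_1,P_2$ contribute
\[
-\tfrac54\big[(c_a+r_a^2c_a')\alpha X_a+(c_{a+1}+r_a^2c_{a+1}')X_a\alpha\big]=\alpha X_a.
\]
The terms in $T$ complete \eqref{goal}, with the freely adjustable parameters
\begin{align*}
G_a&=-\tfrac54(r_a+r_{a+2})(T_{a+2,a+1})^\top,\\
H_a&=-\tfrac54(r_a+r_{a+1})T_{a+2,a}.
\end{align*}

\underline{Case (c):} Identify the agents with the state coordinates, and let $B_i$ be the $i$th unit vector. For $i$ in block $a$, let $P_i^\eps$ be diagonal, with blocks
\[
I,\qquad4I,\qquad I+\tfrac{21}8\eps\alpha
\]
in positions $a$, $a+1$ and $a+2$. Take $\hat A=\eps T$. Then $\hat F=-I+\eps T$ and $\hat\Gamma_i(P^0)=2P_i^0-B_iB_i^\top\succ0$.

Write $p_{iu}$ for the diagonal entries of $P_i^0$ and $\Delta_i^{uv}$ for the entries of $\Delta_i$. With $[\cdot]$ denoting an indicator,
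\[
(L\Delta)_i^{uv}=2\Delta_i^{uv}+[u\ne i]\,p_{iu}\Delta_u^{uv}+[v\ne i]\,p_{iv}\Delta_v^{uv}.
\]
For fixed $u,v$, the rows $i\in\{u,v\}$ involve only $\Delta_u^{uv}$ and $\Delta_v^{uv}$. Every other row determines its own unknown. If $u=v$, the system is triangular and invertible. If $u\ne v$ lie in one block, the two rows have the invertible matrix $\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$.

If $u$ lies in block $a$ and $v$ in block $a+1$, their matrix is $\left(\begin{smallmatrix}2&4\\1&2\end{smallmatrix}\right)$. Let $x$ denote the corresponding entry of $X_a$. On the kernel, for every agent $l$ in block $a+2$,
\begin{equation}\label{kernel}
\Delta_u^{uv}=x,\qquad\Delta_v^{uv}=-\tfrac12x,\qquad\Delta_l^{uv}=-\tfrac74x.
\end{equation}
Define the corresponding entry of $\pi(Z)_a$ as $-\frac4{21}(Z_u^{uv}-2Z_v^{uv})$.

On the kernel, for $i\in\{u,v\}$, we have
\[
\mathcal{N}_i^{uv}=\sum_{l\text{ in block }a+2}\big(\Delta_l^{ul}\Delta_i^{lv}+\Delta_i^{ul}\Delta_l^{lv}\big).
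\]
By \eqref{kernel}, this is the corresponding entry of $(X_{a+1}X_{a+2})^\top$, multiplied by $-\frac74+\frac14=-\frac32$ for $i=u$ and by $1+\frac78=\frac{15}8$ for $i=v$. Applying $\pi$ gives coefficient $1$. The perturbation of $p_{vu}$ contributes $\alpha X_a$. Finally, the terms $-\Delta_iT-T^\top\Delta_i$ give
\[
G_a=\tfrac47(T_{a+2,a+1})^\top,\qquad H_a=-\tfrac57T_{a+2,a}.
\]
These parameters are arbitrary, and \eqref{goal} follows.
\end{proof}

\paragraph{The scalar game}
The last lemma covers the dimensions in which $M<5$.

\begin{lemma}\label{lem:scalar}
The group $\Alt_5$ is a section of $\cG(1,1,2)$.
\end{lemma}
\begin{proof}
Put $q_i=S_iQ_i$, $\kappa_i=S_iP_iF$, $\kappa=\kappa_2$ and $c=A-\kappa$. For generic data, \eqref{P} gives $F=c-\kappa_1$ and $\kappa_i(1/F-F-\kappa_i)=q_i$. Eliminating $F$ and $\kappa_1$ yields the quintic of \cite{source}, in the form
\[
c^2\big((\kappa^2+q_2)^2+4\kappa^2\big)-\kappa^2(c^2+1+q_1)^2=0.
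\]
For $A=1$, $q_1=3$ and $q_2=6$, its left side is
\begin{equation}\label{quintic}
2\kappa^5+3\kappa^4-12\kappa^3+27\kappa^2-72\kappa+36.
\end{equation}
The $3$-adic Newton polygon of \eqref{quintic} is the single segment from $(0,2)$ to $(5,0)$, so it is irreducible over $\Q$. By Descartes' rule it has one negative root. It is strictly convex on $[0,\infty)$, positive at $0$ and negative at $1$, so it has two positive roots. An irreducible quintic over $\Q$ with exactly three real roots has Galois group $\Sym_5$.

The group of a separable specialization of the same degree embeds in the generic group. Hence the generic quintic has group $\Sym_5$ over $\Q(y)$, and its roots are the values of $\kappa$ at the solutions of \eqref{P}. The image of $\cG$ in $\Sym_5$ is transitive and normal, so it contains $\Alt_5$.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:main}}
It remains to combine the lemmas.

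\begin{proof}
\underline{Proof of statement 1):} By Lemma \ref{lem:system}, each equilibrium comes from one of the $D$ solutions of \eqref{P}. It lies in the field obtained by adjoining one root of $g$. The bound on $D$ is \eqref{bezout}.

\underline{Proof of statement 2):} By Lemmas \ref{lem:scalar} and \ref{lem:pad}, $\Alt_5$ is a section of $\cG(n,m,N)$. If $M\ge5$, apply Lemma \ref{lem:embed} to a pair $(k,\nu)$ attaining $M$. By Lemma \ref{lem:pad}, some $\Sym_{M'}$ with $M'\ge M$ is a section of $\cG(n,m,N)$, and hence so is $\Alt_M$. Lemma \ref{lem:galois} gives the claim.

\underline{Proof of statement 3):} If $M>1$, combine Lemmas \ref{lem:embed} and \ref{lem:pad}. If $M=1$, apply Lemma \ref{lem:pad} to the regular equilibrium of a game with $A=0$ and all $B_i=0$.

\underline{Proof of statement 4):} For an integer $s\ge3$, the number $k=\lfloor s/3\rfloor$ satisfies $k\ge s/5$ and $k+1>s/3$. Thus $k(k+1)/2\ge s^2/30$. Conditions (a) and (b) allow $s=m$ and some $\nu\ge N/2$. Condition (c) allows $s=n$ when $N\ge n$. Every nonempty open set contains a generic game, so $M\le D$. Finally, $n^2+Nn(n+1)\le2Nn^2$ for $n,N\ge2$.
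\end{proof}

\section{NUMERICAL EXAMPLES}

Take the scalar game with $A=B_i=R_i=1$, $Q_1=3$ and $Q_2=6$. By \cite{source}, an equilibrium exists and its gains lie in $(0,1)$. Polynomial \eqref{quintic} has one root in this interval, so the equilibrium is unique. It is $(K_1,K_2)\approx(0.295,0.610)$. By the proof of Lemma \ref{lem:scalar}, $K_2$ cannot be written in radicals.

The table compares the size $2n$ that suffices for a single agent with our lower bound $M$ for one Nash equilibrium of a generic game.

\begin{center}
\begin{tabular}{ccc|cc}
$n$&$m$&$N$&$2n$&$M$\\\hline
12&12&3&24&$2^{20}$\\
6&6&11&12&$2^{30}$\\
30&30&2&60&$2^{55}$\\
30&1&30&60&$2^{55}$\\
30&30&11&60&$2^{550}$
\end{tabular}
\end{center}

In each row, an open set of games also has at least $M$ equilibria. In the last row, combining the equilibria of $30$ independent scalar games gives fewer than $2^{330}$.

\section{CONCLUSION}

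We showed that no feedback Nash equilibrium of a generic discrete-time LQ game with at least two agents can be expressed by radicals. When there are $n\ge3$ states and each of the $N$ agents has $n$ inputs, an exact method requires polynomial equations or eigenvalue problems of size $2^{\Theta(Nn^2)}$, and the largest generic number of equilibria is also $2^{\Theta(Nn^2)}$. The eigenvector solution of the regulator problem therefore has no extension of polynomial size to these games. We leave open whether $\cG$ is always the full symmetric group, and what the sharp order is when the agents have few inputs.

\end{document}
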